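# The Price of a Fixed Budget in Matroid Bandits

Claude

*Autonomous unpublished manuscript*

## Abstract

In best-basis identification, a learner samples $K$ arms and must return the basis of a known matroid that has the largest total mean. Special cases include finding the top $m$ arms, the best arm in each of several groups, and a maximum spanning tree. Successive Accepts and Rejects (SAR) and its combinatorial extension solve these problems under a fixed budget. Their guaranteed error exponents can be a factor of order $\log K$ below the exponent available when the gaps are known. We determine the best possible factor for every matroid, up to an additive universal constant. For Gaussian arms with common variance it is $\log c+O(1)$, where $c$ is the size of the largest circuit or cocircuit. The number of arms and the rank play no further role. The upper bound is attained by an anytime algorithm that tracks an explicit allocation and takes a weighted vote among empirical best bases. For top-$m$ identification the optimal factor is $\log K+O(1)$, uniformly in $m$. When $2\le m\le K-2$, every deterministic schedule for SAR pays at least $3\log K-O(1)$.

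## 1 Introduction

Many selection problems ask for a set of alternatives subject to a constraint. A learner measures one arm at a time and, after $T$ noisy observations, names the feasible set that it believes to have the largest total mean. When the feasible sets are the bases of a matroid, the greedy algorithm solves the noiseless problem, and the difficulty lies entirely in deciding where to measure.

The standard fixed-budget methods use elimination. SAR (Bubeck et al., 2013) samples all undecided arms equally. At each of a sequence of checkpoints, it accepts or rejects the arm whose status looks clearest. Chen et al. (2014) extend this method to general combinatorial constraints. Both analyses lose a factor of order $\log K$ in the error exponent.

For a single best arm, this loss is necessary (Carpentier and Locatelli, 2016), and its leading constant is now known (Khair and Komiyama, 2026). For classifying arms against a known threshold, no logarithmic loss is necessary (Locatelli et al., 2016). This leaves two questions. Which feature of a constraint determines the loss? Can elimination on a fixed schedule attain the smallest loss?

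We answer the first question for all matroids, and we answer the second in the negative for SAR. A large circuit or cocircuit contains a best-arm problem, which gives a lower bound. The main work is to show that no other configuration is more expensive. We bound how errors in the means can make an instance look harder than it is, turn this bound into an allocation, and show how to follow that allocation at only an additive cost.

### 1.1 What does it cost not to know the gaps?

Let $H$ be the sum of the inverse squared gaps of the arms. With sampling proportions tuned to the instance, the error exponent is between $1/(4\sigma^2H)$ and $1/(2\sigma^2H)$. We say that an algorithm has *price* at most $\rho$ if, without knowing the gaps, it achieves the exponent $1/(2\sigma^2\rho H)$ on every instance. This is the minimax criterion of Komiyama et al. (2022).

One can also compare directly with the best instance-tuned proportions, which gives the difficulty ratio of Degenne (2023). Our characterization holds for both criteria.

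### 1.2 Contributions

- **The optimal price of every matroid.** The smallest price over all adaptive algorithms lies between $\log c+1$ and $\log c+90$. The smallest difficulty ratio lies between $\log c-2$ and $\log c+90$.
- **An anytime algorithm.** Weighted-Vote Tracking attains the upper bound for sub-Gaussian rewards. It needs neither the horizon nor the variance, and it has an explicit finite-budget guarantee.
- **Sharp leading constants for standard tasks.** The price is $\log K+O(1)$ for top-$m$ identification. For spanning trees it is determined by the longest cycle and the largest minimal cut.
- **A separation from SAR.** For $2\le m\le K-2$, SAR attains at most a fraction $1/3+o(1)$ of the optimal normalized exponent, whatever its deterministic schedule.

### 1.3 Related work

**Multiple and combinatorial identification.** Bubeck et al. (2013) introduce SAR for top-$m$ and multi-bandit identification. Kaufmann et al. (2016) prove fixed-budget lower bounds for top-$m$ identification that do not contain the logarithmic factor. Chen et al. (2014) and Katz-Samuels et al. (2020) give fixed-budget algorithms for general combinatorial families, with logarithmic losses that grow with the ground set. Chen et al. (2016) study matroids in the fixed-confidence setting. The reduction of Balagopalan et al. (2026) converts fixed-confidence algorithms to fixed-budget ones, but its guarantee loses a factor $\log T$ in the exponent. To our knowledge, the optimal loss as a function of the matroid was not known, nor was its leading constant for general top-$m$ identification.

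**Minimax exponents and tracking.** Degenne (2023) studies how the optimal difficulty ratio varies with the task. For a single best arm, Goldberger (2026) bounds this ratio from below using gaps at widely separated scales. Khair and Komiyama (2026) use such a hierarchy for normalization by inverse squared gaps, and match it to first order by tuning the schedule of Successive Rejects. Our lower bound embeds their constructions in a matroid. One step of our upper bound extends the simultaneous comparison with many competitors in Khair and Komiyama (2026).

The delayed update in our algorithm and its convexity argument are due to Komiyama et al. (2022). For best-arm identification, Komiyama et al. (2025) show that the value of an idealized one-shot allocation is attainable within a factor of two. Allocation by inverse squared empirical gaps goes back at least to Locatelli et al. (2016). What is new here is an allocation of total mass $\log c+O(1)$, together with a voting rule that avoids any multiplicative loss.

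## 2 From an information bound to a matching sampling rule

### 2.1 Model and the price of an algorithm

Let $\mathcal M$ be a matroid on $[K]$ with $K\ge2$. We assume that every arm belongs to some basis and is absent from some basis, since other arms require no decision. A *circuit* is a minimal dependent set. A *cocircuit* is a minimal set that meets every basis. Write
$$c=\max\{|C|: C\text{ is a circuit or a cocircuit of }\mathcal M\}\ge2 .$$
Logarithms are natural. For $u\in[0,\infty)^K$, put $|u|=\sum_iu_i$ and $\|x\|_u^2=\sum_iu_ix_i^2$.

For $Q\in\mathbb R^K$, let $B(Q)$ be a basis maximizing $Q(B)=\sum_{i\in B}Q_i$, with ties broken by a fixed rule. Define
$$
g_i(Q)=\max_{B\ni i}Q(B)-\max_{B\not\ni i}Q(B),\qquad \Delta_i(Q)=|g_i(Q)|,
$$
$$
H(Q)=\sum_{i=1}^K\Delta_i(Q)^{-2},\qquad V(Q)=\frac1{H(Q)},
$$
with $V(Q)=0$ if some gap vanishes. These are the gaps and the complexity used by Chen et al. (2014). An *instance* is a mean vector $P$ with a unique best basis, or equivalently with $V(P)>0$.

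Each pull of arm $i$ returns an independent draw from $N(P_i,\sigma^2)$. After $T$ pulls, algorithm $\mathcal A$ recommends a basis. The algorithm may be randomized and may depend on $T$ and $\mathcal M$. Let $\mathrm{PoE}_{\mathcal A}(P)$ be the probability that the recommendation differs from $B(P)$, and let
$$E_{\mathcal A}(P)=\liminf_{T\to\infty}\frac1T\log\frac1{\mathrm{PoE}_{\mathcal A}(P)} .$$

The *static oracle* uses the best fixed proportions for $P$ and recommends the empirical best basis. Its exponent is (Degenne, 2023)
$$\Gamma(P)=\sup_{|w|=1}\ \inf_{P':\,B(P')\ne B(P)}\frac{\|P'-P\|_w^2}{2\sigma^2}.$$
Appendix A verifies that $V(P)/(4\sigma^2)\le\Gamma(P)\le V(P)/(2\sigma^2)$. The price and the difficulty ratio of $\mathcal A$ are
$$
\rho_{\mathcal A}=\sup_P\frac{V(P)}{2\sigma^2E_{\mathcal A}(P)},\qquad
\rho^{\rm or}_{\mathcal A}=\sup_P\frac{\Gamma(P)}{E_{\mathcal A}(P)}\le\rho_{\mathcal A},
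$$
where $P$ ranges over instances. Their infima over all algorithms are $\rho^\star(\mathcal M)$ and $\rho^{\rm or,\star}(\mathcal M)$.

Our error bound also covers independent $\sigma^2$-sub-Gaussian rewards. This includes rewards in $[0,1]$, with $\sigma^2=1/4$.

### 2.2 A lower bound for all algorithms

**Theorem 1 (Price lower bound).** For every matroid and every algorithm,
$$
\rho_{\mathcal A}\ge 2+\sum_{s=3}^c\frac1s\ge\log c+1,\qquad
\rho^{\rm or}_{\mathcal A}\ge1+\sum_{s=3}^c\frac1{(1+\sqrt{s-1})^2}\ge\log c-2 .
$$
The first bound also holds for Bernoulli arms, with $\sigma^2=1/4$ in the definition of the price.

Appendix D gives the proof. It uses one circuit or cocircuit and makes every other arm easy. The rest of this section shows that interactions among many circuits and cocircuits add at most a constant.

### 2.3 How errors in the means move the gaps

Fix an estimate $Q$, and write $B=B(Q)$ and $\gamma_i=\Delta_i(Q)$. Call $i$ and $j$ *neighbors* if exactly one of them is in $B$ and exchanging them produces another basis. Appendix A shows that
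$$\gamma_i=\min\{|Q_i-Q_j|: j\text{ is a neighbor of }i\}.\tag{1}$$
Choose a minimizer $p(i)$ and call it the *partner* of $i$. The neighbor relation is symmetric, so $\gamma_{p(i)}\le\gamma_i$.

For another vector $P$, define the error and its largest *overshoot* by
$$x=P-Q,\qquad \omega=\max_j\,(|x_j|-\gamma_j)_+ .$$

**Lemma 2 (Stability of the gaps).**

(a) For every $i$,
$$\Delta_i(P)\le\gamma_i+|x_i|+\max\{|x_{p(i)}|,\omega\}.$$

(b) Changing one coordinate of a vector, by any amount, changes at most $2c$ of its gaps.

By part (a), an arm other than $i$ and its partner can enlarge the gap of $i$ only by the amount that it overshoots. Part (b) limits how many gaps each such arm can affect. It is the only place where the size of circuits and cocircuits enters the upper bound.

### 2.4 An explicit allocation of mass $\log c+O(1)$

Relabel the arms so that $\gamma_1\le\dots\le\gamma_K$. For $t>0$ define
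$$
V_t=\Big(\sum_i\max\{\gamma_i,t\}^{-2}\Big)^{-1},\qquad
w^t_i=\frac{V_t}{\max\{\gamma_i,t\}^2}.
$$
Each $w^t$ is a probability vector. To cover vanishing gaps, set $V_0=0$ and $w^0=0$. Then $V_{\gamma_1}=V(Q)$ in all cases.

Let $k_0=480c$, and let $e_i$ denote the $i$th unit vector. The arms with the smallest gaps receive harmonic weights, and each also gives a summable weight to its partner:
$$
u^{\rm head}=\sum_{i\le\min\{K,k_0\}}\Big[\big(i^{-1}+5i^{-3/2}\big)e_i+4i^{-3/2}e_{p(i)}\Big].
$$
If $K\le k_0$, put $u^{\rm tail}=0$. Otherwise put
$$
u^{\rm tail}=20\,w^{\gamma_{k_0}}+\sum_{\substack{k\in\{k_0,2k_0,4k_0,\dots\}\\k\le K}}\frac{80c}{k}\,z^k,
\qquad
z^k=\frac1k\sum_{i\in[K],\,i<2k}e_i+w^{\gamma_{2k}},
$$
where $w^{\gamma_{2k}}$ is omitted when $2k>K$. The full allocation is
$$u(Q)=u^{\rm head}+u^{\rm tail}+36\,w^{\gamma_1}.\tag{2}$$

**Proposition 3 (Signed information inequality).** Let $G=\log c+88$. For every $Q\in\mathbb R^K$ we have $|u(Q)|\le G$. Moreover, for every instance $P$,
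$$
\|P-Q\|^2_{u(Q)}\ \ge\
\begin{cases}
V(P)-9V(Q),&B(Q)=B(P),\\
V(P)+9V(Q),&B(Q)\ne B(P).
\end{cases}\tag{3}
$$

The proof is in Appendix B. Inequality (3) is informative even when $Q$ has the correct basis: an estimate that makes the problem look much harder than it is must be far from the truth. The two corrections in (3) are equal and opposite. They therefore cancel in a vote in which the basis $B(Q)$ receives weight $V(Q)$.

### 2.5 The algorithm and its guarantee

The allocation $u(Q)$ depends on the estimate whose error it is meant to control. Following Komiyama et al. (2022), we resolve this circularity with a buffer. The buffer holds a running estimate of each arm. At each stage, the part of the buffer prescribed by $u(Q)$ is replaced with fresh observations.

> **Algorithm 1: Weighted-Vote Tracking (WVT)**
>
> Pull every arm once and call the resulting vector $Q^1$. Set $\ell_1=1$. For $b=1,2,\dots$:
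>
> 1. Set $\delta_b=\lceil \ell_b/(KG)\rceil$, $\ell_{b+1}=\ell_b+\delta_b$, and $a_i^b=\lceil\ell_b\,u_i(Q^b)/G\rceil$.
> 2. Pull each arm $i$ exactly $a_i^b+\delta_b$ times. Let $Y_i^b$ be the mean of these new rewards.
> 3. Pad the stage to exactly $\ell_b+K+K\delta_b$ pulls, ignoring the extra rewards.
> 4. Set $Q_i^{b+1}=\big[(\ell_b-a_i^b)Q_i^b+(a_i^b+\delta_b)Y_i^b\big]/\ell_{b+1}$.
> 5. Give the basis $B(Q^b)$ a vote of weight $\ell_bV(Q^b)$.
>
> At any time, recommend a basis with the largest total vote from completed stages.

Since $|u(Q^b)|\le G$, we have $a_i^b\le\ell_b$ and $\sum_ia_i^b\le\ell_b+K$. Thus the padding is possible, and step 4 is a convex combination. Given $c$, each stage takes polynomial time and $O(K^2)$ independence queries. Any upper bound on $c$ may be used in place of $c$ in the algorithm and its guarantee.

**Lemma 4 (A wrong vote requires large noise).** After $S$ completed stages, put
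$$
W=\sum_{b=1}^S\ell_b,\qquad
X=\sum_i(Q_i^1-P_i)^2+\sum_{b=1}^S\sum_i(a_i^b+\delta_b)(Y_i^b-P_i)^2 .
$$
If the recommendation differs from $B(P)$, then $X\ge W\,V(P)/G$.

*Proof.* By convexity,
$$
\ell_{b+1}(Q_i^{b+1}-P_i)^2\le(\ell_b-a_i^b)(Q_i^b-P_i)^2+(a_i^b+\delta_b)(Y_i^b-P_i)^2 .
$$
Summing over $b$ and $i$ and telescoping gives
$$X\ge\sum_{b,i}a_i^b(Q_i^b-P_i)^2\ge\frac1G\sum_b\ell_b\|P-Q^b\|^2_{u(Q^b)}.$$
Let $v_+$ be the total vote for $B(P)$, and let $v_-$ be the total vote for all other bases. By (3), the last sum over $b$ is at least $WV(P)+9(v_--v_+)$. A wrong recommendation implies $v_-\ge v_+$. ∎

**Theorem 5 (Finite-budget error bound).** Suppose the rewards are independent and $\sigma^2$-sub-Gaussian. For every instance $P$ and every $T\ge K$, with $d=2K^2G\log T$,
$$
\mathrm{PoE}_{\rm WVT}(P)\le
\exp\left\{-\frac12\left(\sqrt{\frac{(T-4d)_+}{\sigma^2(\log c+90)H(P)}}-\sqrt d\right)_+^2\right\}.
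$$
In particular, $\rho_{\rm WVT}\le\log c+90$.

Appendix C derives the theorem from Lemma 4.

### 2.6 The optimal price of every matroid

Theorems 1 and 5 give the main result.

**Corollary 6 (Characterization).** For every matroid,
$$
\log c+1\le\rho^\star(\mathcal M)\le\log c+90,\qquad
\log c-2\le\rho^{\rm or,\star}(\mathcal M)\le\log c+90 .
$$
Under either criterion, WVT attains a fraction $1-O(1/\log c)$ of the optimal worst-instance normalized exponent. The first pair of bounds also holds for rewards in $[0,1]$, with $\sigma^2=1/4$.

In the following examples, all $O(1)$ terms are universal.

| Task | $c$ | Optimal price |
|---|---|---|
| Top $m$ of $K$ arms | $\max\{m,K-m\}+1$ | $\log K+O(1)$ |
| Top $m_g$ of $K_g$ arms in each of any number of groups | $\max_g\max\{m_g,K_g-m_g\}+1$ | $\log\max_gK_g+O(1)$ |
| Spanning tree of the complete graph on $v\ge4$ vertices | $\lfloor v^2/4\rfloor$ | $\log K+O(1)$ |
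| Spanning tree of a $v$-cycle with $v$ parallel copies of each edge | $2v$ | $\frac12\log K+O(1)$ |

Let $K_{\max}$ be the size of the largest connected component of $\mathcal M$. Every circuit and cocircuit lies within one component. Lemos and Oxley (2001) prove that a connected matroid with at least two elements has size at most half the product of its largest circuit size and its largest cocircuit size. Therefore
$$\tfrac12\log K_{\max}\le\log c\le\log K_{\max}.$$
A family of matroids thus has bounded price exactly when its components have bounded size. The last two rows of the table attain the two extremes, up to additive constants.

## 3 Weighted-Vote Tracking versus Successive Accepts and Rejects

### 3.1 A lower bound for every schedule

Consider top-$m$ identification. When $s$ arms are undecided and $m'$ places remain, SAR brings every undecided arm to a predetermined cumulative count $n_s(T)$. It computes the empirical gaps of the top-$m'$ problem on these arms and removes an arm with the largest gap. That arm is accepted if it is in the empirical top $m'$, and is rejected otherwise. We allow any positive integers $n_K(T)\le\dots\le n_2(T)$ with $\sum_sn_s(T)\le T$.

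For $m=1$, a suitable schedule has price $\log K+O(1)$ (Khair and Komiyama, 2026). This already fails for $m=2$.

**Theorem 7 (Price of SAR).** If $2\le m\le K-2$, then SAR with any deterministic schedule has price at least $3\log K-C$, where $C$ is universal. Consequently, its worst-instance normalized exponent is at most a fraction $1/3+O(1/\log K)$ of that of WVT.

### 3.2 Where the factor three comes from

Suppose that two places remain, three arms have means close to $0$, and all other undecided arms have mean $-1$. Move the worst of the three close arms up by slightly more than $1/3$, and move the other two down by $1/3$. That worst arm now has the largest empirical gap, so SAR accepts it.

The squared displacement is only about $1/3$, and it does not grow with the number of arms at $-1$. Protecting every checkpoint against this event requires three times the harmonic allocation. Appendix E gives the proof.

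## 4 Conclusion and limitations

For every matroid, the cost of not knowing the gaps under a fixed budget is the logarithm of the size of the largest circuit or cocircuit, up to an additive constant. An anytime algorithm attains this cost.

The result concerns worst-instance exponents and does not imply dominance over SAR on each instance or at moderate budgets. We have not optimized the constant $90$ and report no experiments. The finite-budget bound becomes useful only when $T$ exceeds $\sigma^2K^2H(P)$ by logarithmic factors.

The algorithm takes $c$ as an input, and $c$ can be hard to compute for general graphs. Substituting the efficiently computable $K_{\max}$ at most doubles the logarithmic term. We do not determine the exact additive constant, and we do not treat constraints such as matchings that are not matroids.

## Appendix A. Exchanges and the stability of gaps

We use the following standard facts (Oxley, 2011). Neighbors are defined relative to a basis $B$.

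- An element outside $B$ forms a circuit together with its neighbors. An element of $B$ forms a cocircuit together with its neighbors. Hence every element has between $1$ and $c-1$ neighbors.
- A basis $B$ is optimal for $Q$ if and only if $Q_j\ge Q_i$ for all neighbors $j\in B$, $i\notin B$.
- For bases $B,B'$ and $i\in B'\setminus B$, there is $j\in B\setminus B'$ such that $B-j+i$ and $B'-i+j$ are both bases.
- A circuit and a cocircuit never meet in exactly one element.

Replacing $\mathcal M$ by its dual and negating all weights complements the optimal bases. It also interchanges circuits and cocircuits, and it preserves gaps and neighbors. We refer to this as *duality*.

**Proof of (1).** Let $B$ be any optimal basis for $Q$. By duality, assume $i\notin B$. For a basis $B'\ni i$, the exchange property gives a neighbor $j$ of $i$ with
$$Q(B')=Q(B'-i+j)+Q_i-Q_j\le Q(B)+Q_i-Q_j=Q(B-j+i).$$
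The best basis containing $i$ can therefore be obtained from $B$ by one exchange. This proves (1) relative to every optimal basis. ∎

We also need a bound that does not refer to an optimal basis. For every vector $P$, every circuit $C\ni i$, and every cocircuit $D\ni i$,
$$P_i-\max_{j\in D-i}P_j\ \le\ g_i(P)\ \le\ P_i-\min_{j\in C-i}P_j.\tag{4}$$
For the right inequality, take a best basis $B'$ containing $i$. Since $C-i$ spans $i$, some $j\in C-i$ is not spanned by $B'-i$. Then $B'-i+j$ is a basis avoiding $i$.

For the left inequality, take a best basis $B'$ avoiding $i$. The circuit in $B'+i$ meets $D$ in some $j\ne i$. Then $B'-j+i$ is a basis containing $i$.

**Proof of Lemma 2.** For (a), assume by duality that $i\notin B$, and write $p=p(i)$. Then $Q_p=Q_i+\gamma_i$.

Let $D$ be the cocircuit formed by $p$ and its neighbors; it contains $i$. Each $j\in D-p$ satisfies $Q_j\le Q_p-\gamma_j$ by (1), and so $P_j\le Q_p+\omega$. Also $P_p\le Q_p+|x_p|$. The left side of (4) gives
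$$g_i(P)\ge-\gamma_i-|x_i|-\max\{|x_p|,\omega\}.$$

Now let $C$ be the circuit formed by $i$ and its neighbors. Each $j\in C-i$ satisfies $Q_j\ge Q_i+\gamma_j$, and so $P_j\ge Q_i-\omega$. The right side of (4) gives $g_i(P)\le|x_i|+\omega$. The two bounds prove (a).

For (b), let coordinate $j$ take the value $y\in\mathbb R$, with the other coordinates fixed. Choose a best basis $B_0$ among those avoiding $j$ and a best basis $B_1$ among those containing $j$. Neither choice depends on $y$. There is a number $y_0$ such that $B_0$ is optimal for $y\le y_0$ and $B_1$ is optimal for $y\ge y_0$.

By (1), on each of these closed half-lines only the gaps of $j$ and its neighbors can vary. That is at most $c$ gaps on each half-line. All remaining gaps are constant on $\mathbb R$. ∎

**The static oracle.** By the optimality criterion, the closure of the set of alternatives to $P$ is a union of half-spaces, one for each pair of neighbors relative to $B(P)$. Minimizing over each half-space gives
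$$
\Gamma(P)=\sup_{|w|=1}\ \min_{i,j\text{ neighbors}}\frac{(P_i-P_j)^2}{2\sigma^2(1/w_i+1/w_j)}.\tag{5}
$$
By (1), the minimum is at most $\min_iw_i\Delta_i(P)^2/(2\sigma^2)\le V(P)/(2\sigma^2)$. The choice $w_i=V(P)/\Delta_i(P)^2$ makes it at least $V(P)/(4\sigma^2)$.

## Appendix B. The signed information inequality

Throughout, $x=P-Q$ and $\gamma_1\le\dots\le\gamma_K$. We first record a consequence of Lemma 2(a). For any vector $P$ and any $t\ge0$,
$$
|x_i|\le\max\{\gamma_i,t\}\ \text{ for all }i
\quad\Longrightarrow\quad
\Delta_i(P)\le3\max\{\gamma_i,t\}\ \text{ for all }i.\tag{6}
$$
Indeed, the hypothesis gives $\omega\le t$, and we have $\gamma_{p(i)}\le\gamma_i$.

**Lemma 8 (Enlarging many gaps requires many errors).** Let $t>0$ and $k(t)=|\{i:\gamma_i\le t\}|$. If $V(P)>18V_t$, then
$$\|x\|^2_{w^t}\ge\frac{k(t)}{4c}\,V_t .$$

*Proof.* Let $J=\{i:|x_i|>\max\{\gamma_i,t\}\}$. Then $\|x\|_{w^t}^2\ge|J|V_t$, so it suffices to rule out $|J|\le k(t)/(4c)$.

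Suppose this inequality holds. Let $P'$ equal $Q$ on $J$ and $P$ elsewhere. By (6), $\Delta_i(P')\le3\max\{\gamma_i,t\}$ for every $i$. Applying Lemma 2(b) to one coordinate at a time, the gaps of $P$ and $P'$ differ on at most $2c|J|\le k(t)/2$ arms. Since $1/V_t\ge k(t)/t^2$,
$$
H(P)\ge\frac19\left(\frac1{V_t}-\frac{k(t)}{2t^2}\right)\ge\frac1{18V_t}.
$$
This contradicts the hypothesis. ∎

**Proof of Proposition 3.**

*Total mass.* Since $\sum_{i\ge1}i^{-3/2}<2.62$,
$$|u^{\rm head}|\le1+\log(480c)+9\cdot2.62<\log c+31 .$$
Each $z^k$ has mass at most $3$, so $|u^{\rm tail}|\le20+480c/k_0=21$. The last term of (2) has mass at most $36$. Hence $|u(Q)|\le\log c+88$.

*The unsigned inequality.* We next show that
$$V(P)\le9V(Q)+\|x\|^2_{u^{\rm head}+u^{\rm tail}}.\tag{7}$$
When $\omega>0$, let $j$ attain the largest overshoot, so that $|x_j|=\gamma_j+\omega$. There are three cases.

*Case 1: $\omega=0$.* By (6) with $t=0$, we have $\Delta_i(P)\le3\gamma_i$ for all $i$. Hence $V(P)\le9V(Q)$.

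*Case 2: $\omega>0$ and $j\le k_0$.* For $i\le j$ we have $\gamma_i+\omega\le|x_j|$. Lemma 2(a) therefore gives
$$\Delta_i(P)\le|x_j|+|x_i|+|x_{p(i)}|.$$
Put $r=j^{-1}\sum_{i\le j}(|x_i|+|x_{p(i)}|)$. Jensen's inequality gives
$$H(P)\ge\sum_{i\le j}\Delta_i(P)^{-2}\ge\frac{j}{(|x_j|+r)^2}.$$
We also have
$$
(|x_j|+r)^2\le(1+j^{-1/2})x_j^2+(1+j^{1/2})r^2,\qquad
r^2\le\frac2j\sum_{i\le j}\big(x_i^2+x_{p(i)}^2\big).
$$
Combining these bounds,
$$
V(P)\le\big(j^{-1}+j^{-3/2}\big)x_j^2+4j^{-3/2}\sum_{i\le j}\big(x_i^2+x_{p(i)}^2\big)\le\|x\|^2_{u^{\rm head}},
$$
where the last step uses $j^{-3/2}\le i^{-3/2}$.

*Case 3: $\omega>0$ and $j>k_0$.* Put $t_0=\gamma_{k_0}$. Since $|x_j|>\gamma_j\ge t_0$, we have $\|x\|^2_{w^{t_0}}\ge V_{t_0}$; both sides are zero if $t_0=0$. If $V(P)\le20V_{t_0}$, the first term of $u^{\rm tail}$ proves (7).

Otherwise, choose $t>t_0$ with $V(P)=20V_t$. This is possible because $t\mapsto V_t$ is continuous and unbounded on $[t_0,\infty)$. Then $k(t)\ge k_0$, so there is $k\in\{k_0,2k_0,4k_0,\dots\}$ with $k\le k(t)<2k$.

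We claim that $w^t\le z^k$ coordinatewise. For $i<2k$,
$$w_i^t\le V_t/t^2\le1/k(t)\le1/k.$$
For $i\ge2k$, we have $\gamma_i\ge\gamma_{2k}>t$, and so
$$w_i^t=V_t/\gamma_i^2\le V_{\gamma_{2k}}/\gamma_i^2=w_i^{\gamma_{2k}}.$$
Lemma 8 now gives
$$V(P)=20V_t\le\frac{80c}{k}\|x\|^2_{z^k}\le\|x\|^2_{u^{\rm tail}}.$$
This completes the proof of (7), which implies the first line of (3).

*A wrong basis.* Suppose $B(Q)\ne B(P)$. If $V(Q)=0$, then (7) already gives the second line of (3). So assume that every $\gamma_i$ is positive.

The basis $B(Q)$ is not optimal for $P$. Hence there are neighbors $f\in B(Q)$ and $i\notin B(Q)$ with $P_i>P_f$. By (1),
$$|x_i|+|x_f|\ge Q_f-Q_i\ge\max\{\gamma_i,\gamma_f\}.$$
It follows that $x_i^2/\gamma_i^2+x_f^2/\gamma_f^2\ge1/2$, and therefore $36\|x\|^2_{w^{\gamma_1}}\ge18V(Q)$. Together with (7), this proves the second line of (3). ∎

## Appendix C. The finite-budget guarantee

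**Proof of Theorem 5.** The stage lengths are deterministic, and so is the number $S$ of stages completed by time $T$. Let $W$ and $X$ be as in Lemma 4, and put $d_0=K(S+1)$.

*Number of stages.* If $S\ge1$, then $T\ge\ell_S\ge(1+1/(KG))^{S-1}$. Hence $S+1\le2+(KG+1)\log T$, which also holds for $S=0$. Since $KG\ge176$ and $T\ge2$, this gives $d_0\le d$.

*Budget.* Stage $b$ uses at most $(1+1/G)\ell_b+2K$ pulls. Also $\ell_{S+1}\le1+S+W/(KG)$. Stage $S+1$ is incomplete at time $T$, so
$$
T\le K+2d_0+\Big(1+\frac1G\Big)(W+\ell_{S+1})\le4d_0+\Big(1+\frac2G\Big)W,
$$
where we used $K\ge2$. Thus $W/G\ge(T-4d)_+/(G+2)$. By Lemma 4, an error implies
$$\frac X{\sigma^2}\ge y:=\frac{(T-4d)_+}{\sigma^2(G+2)H(P)}.$$

*Concentration.* The variable $X/\sigma^2$ is a sum of $d_0$ terms $Z^2$. Each $Z$ is a centered and standardized mean of fresh rewards, whose number is determined by the past. It is therefore $1$-sub-Gaussian conditionally on the past. With an independent standard normal $N$ and $0\le\theta<1$,
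$$
\mathbb E\big[e^{\theta Z^2/2}\mid\text{past}\big]
=\mathbb E\big[e^{\sqrt\theta ZN}\mid\text{past}\big]
\le\mathbb E\,e^{\theta N^2/2}=(1-\theta)^{-1/2}.
$$
Iterating and applying Markov's inequality gives
$$\mathbb P(X/\sigma^2\ge y)\le(1-\theta)^{-d/2}e^{-\theta y/2}.$$
For $y>d$, choose $\theta=1-d/y$ and use $\log(y/d)\le2(\sqrt{y/d}-1)$. The bound is then at most $\exp\{-(\sqrt y-\sqrt d)^2/2\}$. For $y\le d$, the claimed bound is trivial.

Finally, $d=o(T)$, so $E_{\rm WVT}(P)\ge V(P)/(2\sigma^2(G+2))$. ∎

## Appendix D. A converse from one circuit or cocircuit

The hierarchy of alternatives below follows Goldberger (2026) and Khair and Komiyama (2026).

**Proof of Theorem 1.** We may assume that the price or ratio under consideration is finite. The error probability then tends to zero on every instance.

*Change of measure.* Fix an instance $\theta$. Let $N_i(T)$ be the number of pulls of arm $i$, and let $w$ be a subsequential limit of $(\mathbb E_\theta N_i(T)/T)_i$. For an instance $P$ with $B(P)\ne B(\theta)$, apply the chain rule and data processing to the event that $B(\theta)$ is recommended. This gives
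$$
\sum_i\mathbb E_\theta N_i(T)\frac{(\theta_i-P_i)^2}{2\sigma^2}
\ge\big(1-\mathrm{PoE}_{\mathcal A}(\theta)\big)\log\frac1{\mathrm{PoE}_{\mathcal A}(P)}-\log2 .
$$
Hence the same probability vector $w$ satisfies, for all such $P$,
$$2\sigma^2E_{\mathcal A}(P)\le\|P-\theta\|_w^2.\tag{8}$$

*The instances.* By duality, assume that $D=\{1,\dots,c\}$ is a cocircuit. Its complement $F$ is a flat whose rank is one less than that of $\mathcal M$. Give the arms in $F$ distinct integer means in $[2,K]$.

Suppose that the means in $D$ lie in $[-1,1]$. The greedy algorithm then selects a basis of $F$, followed by the best arm $s$ of $D$. Every other arm of $D$ is a neighbor of $s$. In every remaining pair of neighbors, the means differ by at least $1$.

For small $\varepsilon>0$, define the reference instance on $D$ by
$$\theta_i=-\varepsilon^{2(c-i+1)},\qquad1\le i\le c.$$
Its best basis contains arm $1$. Put $L_s=\varepsilon^{2(c-s)+1}$. As $\varepsilon\to0$, the ratio $\theta_i/L_s$ tends to $0$ for $i\le s$ and to $-\infty$ for $s<i\le c$.

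For $3\le s\le c$, obtain $P^s$ from $\theta$ by setting coordinate $s$ to $L_s$. Obtain $P^2$ by setting the first two coordinates to $-L_2/2$ and $L_2/2$. In $P^s$, the best arm of $D$ is $s$. The pairs $\{i,s\}$ with $i<s$ have difference $(1+o(1))L_s$. For every other pair of neighbors, the difference divided by $L_s$ tends to infinity. By (1) and (5),
$$
\frac{V(P^s)}{L_s^2}\to\frac1s,\qquad
\liminf_{\varepsilon\to0}\frac{2\sigma^2\Gamma(P^s)}{L_s^2}\ge\frac1{(1+\sqrt{s-1})^2}.
$$
For the second statement, use weights proportional to $1$ on arms $i<s$ and to $\sqrt{s-1}$ on arm $s$, with an arbitrarily small fixed mass spread over the other arms.

*One limiting allocation.* Take $\varepsilon\to0$ along a sequence on which the vectors in (8) converge, and call the limit $w$. The right side of (8) for $P=P^s$, divided by $L_s^2$, tends to $w_s$ for $s\ge3$ and to $(w_1+w_2)/4$ for $s=2$. Therefore, for $3\le s\le c$,
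$$
\rho_{\mathcal A}(w_1+w_2)\ge2,\qquad \rho_{\mathcal A}w_s\ge\frac1s,
$$
$$
\rho^{\rm or}_{\mathcal A}(w_1+w_2)\ge1,\qquad \rho^{\rm or}_{\mathcal A}w_s\ge\frac1{(1+\sqrt{s-1})^2}.
$$
Summing and using $|w|=1$ gives the two sums in the theorem. The logarithmic bounds follow from $\sum_{s\le c}1/s\ge\log c+1/2$ and from
$$
\sum_{s=3}^c\frac1{(1+\sqrt{s-1})^2}\ge\int_2^c\frac{dy}{(1+\sqrt y)^2}
=\left[2\log(1+\sqrt y)+\frac2{1+\sqrt y}\right]_2^c\ge\log c-3 .
$$

*Bernoulli arms.* Replace every mean $\mu$ above by $1/2+\mu/(4K)\in(0,1)$. All coordinates in which $P^s$ and $\theta$ differ then tend to $1/2$. On these coordinates, the Bernoulli divergence is $2+o(1)$ times the squared difference of the means. The common scale factor cancels, so the argument for $\rho_{\mathcal A}$ applies with $\sigma^2=1/4$. ∎

## Appendix E. The limit of deterministic SAR schedules

We isolate one checkpoint by making the other arms very easy, as Khair and Komiyama (2026) do for Successive Rejects. Each arm has an independent reward stream, so its sample mean is defined at every count, whether or not SAR collects those samples.

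We use the following Gaussian bound. Suppose every point of a fixed open ball $U$ is within squared distance $r$ of the mean vector. Integrating the density shows that the vector of $n$-sample means lies in $U$ with probability at least $C_Ue^{-nr/(2\sigma^2)}$. The constant $C_U>0$ does not depend on $n\ge1$.

**Proof of Theorem 7.** Negating the means interchanges acceptance and rejection, so we may assume $m\le K/2$. The argument below does not depend on tie-breaking. Assume that the price $\rho$ is finite, and pass to a sequence of horizons on which $n_s(T)/T\to\alpha_s$ for all $s$. Then $\sum_s\alpha_s\le1$.

First, $\alpha_K>0$. Since $m\ge2$, an arm whose sample mean is sufficiently far above all others is accepted at the first checkpoint. If $\alpha_K=0$, the Gaussian bound shows that this happens to an arm outside the top $m$ with probability at least $e^{-o(T)}$. That contradicts $\rho<\infty$.

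Fix $4\le s\le K-m+2$, and put $\eta=s^{-1/3}$. Take $s$ *near* arms with means
$$(0,\eta,\eta,-1,\dots,-1).$$
For $Z\ge10$, add $m-2$ *far* arms with mean $Z$ and $K-m-s+2$ far arms with mean $-Z$. The first near arm is not in the top $m$, and
$$H(P)\le s+\frac3{\eta^2}+\frac K{(Z-1)^2}=s(1+3\eta)+\frac K{(Z-1)^2}.$$

Let $\mathcal E$ be the event that all sample means at all checkpoint counts are within $Z/10$ of the true means. On $\mathcal E$, as long as a far arm is undecided, every undecided far arm has empirical gap at least $0.7Z$ and every near arm has gap at most $0.4Z$. The far arms are therefore removed first, and correctly. Moreover,
$$\mathbb P(\mathcal E^c)\le2K^2\exp\{-n_K(T)Z^2/(200\sigma^2)\}.$$

On $\mathcal E$, SAR reaches the checkpoint with the $s$ near arms undecided and two places remaining. Consider the vector of sample means
$$\big(\tfrac13+\tfrac\eta2,\,-\tfrac13,\,-\tfrac13,\,-1,\dots,-1\big).$$
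The first arm has gap $2/3+\eta/2$, and every other gap is at most $2/3$. Hence SAR wrongly accepts the first arm throughout a small ball $U$ around this vector. We may choose $U$ so that all its points are within squared distance $3(1/3+\eta)^2=(1+3\eta)^2/3$ of the true near means. Thus
$$
\mathrm{PoE}_{\rm SAR}(P)\ge C_U\exp\left\{-\frac{n_s(T)(1+3\eta)^2}{6\sigma^2}\right\}-\mathbb P(\mathcal E^c).
$$

Because $\alpha_K>0$, the last term is exponentially negligible for every sufficiently large fixed $Z$. It follows that $2\sigma^2E_{\rm SAR}(P)\le\alpha_s(1+3\eta)^2/3$. Letting $Z\to\infty$ gives
$$
\rho\,\alpha_s\ge\frac3s(1+3\eta)^{-3}\ge\frac3s-\frac{27}{s^{4/3}}.
$$
Sum over $4\le s\le K-m+2$. The upper limit is at least $K/2+2$, and $\sum_ss^{-4/3}$ converges. Hence $\rho\ge3\log K-C$ for a universal constant $C$. The comparison with WVT follows from Theorem 5 and $c\le K$. ∎
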